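\documentclass[epj]{svjour}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\sech}{\mathrm{sech}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bchi}{\bar{\chi}}

\begin{document}

\titlerunning{The non-cycle ansatz and the de Almeida-Thouless line}
\title{The non-cycle ansatz and the de Almeida-Thouless line in the extremely diluted synchronous Hopfield network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\abstract{The long-time behaviour of the extremely and symmetrically diluted Hopfield network with synchronous updating and no self-coupling is studied rigorously. The network starts from a noisy copy of a pattern, and its size is sent to infinity before the time. The usual theory of retrieval assumes a stationary state without two-cycles, in which the autocorrelation has one limit along even and odd time lags. Whenever the overlap stays bounded away from zero, this non-cycle ansatz is shown to imply a positive temperature, the replica-symmetric equations and the de Almeida-Thouless inequality. For small loading and low temperature the converse is also proved, so that there the ansatz holds exactly down to the de Almeida-Thouless line. Below the line a retrieving network either keeps a period-two component or never becomes stationary. At zero temperature, if the correlation at odd lags converges, a positive fraction of the neurons keeps oscillating.}

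\maketitle

\section{Introduction}\label{sec:intro}

A symmetric neural network that is updated synchronously can end in a cycle of period two as well as in a fixed point \cite{L74,GO80,P84}. Theories of retrieval usually set these cycles aside. For the Little-Hopfield model this is built into the replica calculation of \cite{FK88}, as Boll\'e and Busquets Blanco have pointed out \cite{BB05}. These authors simulated the fully connected Blume-Emery-Griffiths network at zero temperature and conjectured that cycles disappear from the retrieval region in the thermodynamic limit. They then imposed a \emph{non-cycle ansatz}, which removes the distinction between even and odd times, for all temperatures and dilutions.

It is natural to ask where the dynamics actually satisfies such an ansatz. The simplest case is the extremely and symmetrically diluted network of binary neurons, which maps onto the Sherrington-Kirkpatrick (SK) model with a ferromagnetic bias \cite{WS91}. Its finite-time dynamics is known from generating functional and related methods \cite{GDM87,EO92,BJS99,C00}, and the corresponding SK equations have been proved \cite{DGPZ25}. For long times, non-rigorous theory finds that the equilibrium solution of the dynamics loses its stability at the de Almeida-Thouless (AT) line \cite{AT78,SZ82}; see \cite{K26} for synchronous updating and \cite{CK94} for aging. Such an analysis neither shows that this solution is reached above the line nor excludes other stationary states below it. On the rigorous side, the AT line is known to govern the SK free energy \cite{Lo26} and Bolthausen's iteration \cite{B14}. Fast mixing of the Glauber dynamics has been obtained in sufficiently strong fields \cite{BER26}.

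In this work we settle the question for that network at small loading and low temperature, and we prove one direction in general. There is no self-coupling, the initial state is a noisy copy of a pattern, and the number of neurons goes to infinity before the time. Whenever the overlap stays bounded away from zero, a stationary state without cycles must be the replica-symmetric one and must satisfy the AT inequality (Theorem \ref{th:rigid}). At zero temperature there is no such state, however small the positive loading. For small loading and low temperature the AT inequality is also sufficient (Theorem \ref{th:iff}). Neither replica symmetry nor fading memory is assumed.

The mechanism is specific to synchronous updating. Consecutive states of one run behave like states of two independent runs. A network that remembers its own history must therefore show a difference between even and odd times. Without such a difference the memory is lost, and this turns out to be incompatible with a violation of the AT inequality.

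The paper is arranged as follows. Section \ref{sec:model} defines the model and the ansatz. Section \ref{sec:dmft} derives the effective dynamics and shows that it approaches solutions of the Thouless-Anderson-Palmer (TAP) equations \cite{TAP77}. Section \ref{sec:stat} states and proves the main results and their consequences for two-cycles. Section \ref{sec:concl} lists what remains open.

\section{The model}\label{sec:model}

Take $N$ neurons $\sigma_i=\pm1$ and $p$ patterns with independent unbiased entries $\xi_i^\mu=\pm1$. The couplings are
\begin{equation}
J_{ij}=\frac{c_{ij}}{K}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu .
\end{equation}
Here $c_{ii}=0$, and the $c_{ij}=c_{ji}\in\{0,1\}$, $i<j$, are independent with mean $K/N$. We let
\begin{equation}
K\to\infty,\qquad K=N^{o(1)},\qquad p/K\to\alpha\in(0,\infty).
\end{equation}
This includes the extreme dilution $K=\log N$ of \cite{BB05}, at pattern activity one and zero self-coupling.

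Given the past, all neurons are updated independently. Neuron $i$ takes the value $\sigma_i(t+1)=s$ with probability $w(s|h_i(t))$, where
\begin{equation}
w(s|h)=\frac{e^{\beta sh}}{2\cosh\beta h},\qquad h_i(t)=\sum_jJ_{ij}\sigma_j(t),
\end{equation}
and $\beta=1/T$. At $T=0$ the neuron takes the sign of its field, and ties are broken by a fair coin. The variables $\xi_i^1\sigma_i(0)$ are independent of each other and of the disorder, with mean $m_0\in(0,1)$.

We shall see that the limits
\begin{align}
m(t)&=\lim_{N\to\infty}\frac1N\sum_i\xi_i^1\sigma_i(t),\\
C(t,s)&=\lim_{N\to\infty}\frac1N\sum_i\sigma_i(t)\sigma_i(s)
\end{align}
exist in probability. The cycle parameter of \cite{BB05} becomes $\Delta(t)=2-2C(t,t-1)$, four times the fraction of flipping neurons. We speak of \emph{retrieval} when $m_*=\inf_tm(t)>0$. A sufficient condition, proved in Section \ref{sec:db}, is
\begin{equation}\label{retr}
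m_0>\sqrt{8\alpha/\pi}+2T\log2 .
\end{equation}

The \emph{non-cycle ansatz} is the statement that $C(t,s)$ has a limit when $s\to\infty$ and $t-s\to\infty$. It is the dynamical form of the identification of the even and odd order parameters in \cite{BB05}. In the same double limit we define
\begin{equation}
q_e=\limsup_{t-s\ \mathrm{even}}C(t,s),\qquad q_o=\liminf_{t-s\ \mathrm{odd}}C(t,s).
\end{equation}
The ansatz implies $q_e=q_o$.

For $T>0$ put $F(x)=\tanh\beta x$ and $a(x)=F'(x)$. With $X$ Gaussian of mean $m$ and variance $\alpha q$, the replica-symmetric equations are
\begin{equation}\label{RS}
m=\E F(X),\qquad q=\E F(X)^2,
\end{equation}
and the AT inequality is
\begin{equation}\label{AT}
\lambda\equiv\alpha\,\E a(X)^2=\alpha\beta^2\,\E\,\sech^4\beta X\le1 .
\end{equation}

\section{Dynamical mean-field theory}\label{sec:dmft}

\subsection{The effective neuron}

Let $\sigma(0)=\pm1$ have mean $m_0$, and let the $\zeta(t)$ have distribution function $(1+\tanh x)/2$. Let $\phi$ be a centred Gaussian process with covariance $C$. The variables $\sigma(0)$, $\zeta(t)$ and the process $\phi$ are independent. The effective neuron of \cite{EO92,C00} is
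\begin{align}
\sigma(t+1)&=\sign\big(h(t)+T\zeta(t)\big),\label{eff1}\\
h(t)&=m(t)+\sqrt\alpha\,\phi(t)+\alpha\sum_{s<t}G(t,s)\sigma(s).\label{eff2}
\end{align}
Here $m(t)=\E\sigma(t)$ and $C(t,s)=\E\sigma(t)\sigma(s)$. The response $G(t,s)$ is the derivative of $\E\sigma(t)$ with respect to a field $\theta(s)$ added to $h(s)$, at $\theta=0$ and with $m,C,G$ held fixed.

These equations are solved recursively in time. The probability of a path $\tau=(\tau_0,\dots,\tau_{t+1})$ is
\begin{equation}\label{path}
P(\tau|\theta)=\frac{1+m_0\tau_0}{2}\,\E\prod_{s\le t}w\big(\tau_{s+1}|\theta(s)+X^\tau(s)\big),
\end{equation}
where $X^\tau$ is Gaussian with mean $m(s)+\alpha\sum_rG(s,r)\tau_r$ and covariance $\alpha C$. By induction every path has positive probability. Hence $C$ is positive definite and $P$ is smooth in $\theta$, also at $T=0$.

\begin{proposition}\label{pr:dmft}
For $T\ge0$ and any fixed time horizon, the empirical law of $(\xi_i^1\sigma_i(\cdot),\xi_i^1h_i(\cdot))$ converges in probability to the law of $(\sigma(\cdot),h(\cdot))$. Its expected moments converge as well.
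\end{proposition}

\begin{proof}
We use the dynamic cavity method, following \cite{KM11}. A gauge transformation makes $\xi^1_i=1$. The history of a neuron up to a fixed time depends only on a neighbourhood of bounded radius. Outside an event of probability $N^{-1+o(1)}$, the neighbourhoods of two given neurons can be coupled to independent Galton-Watson trees with Poisson$(K)$ offspring. Since $|h_i|$ is at most $p/K$ times the degree, this event contributes to no moment. On a forest the couplings are independent copies of $J=(1+\sum_{\mu=2}^p\pm1)/K$. It suffices to treat the root of one tree.

Let $P_K(\tau|\theta)$ be the law of the path of the root under an added field $\theta$. Summing over the subtrees gives (\ref{path}) exactly, with $X^\tau$ replaced by
\begin{equation}
X_K^\tau=\sum_jJ_j\tau^j .
\end{equation}
The number of terms is Poisson$(K)$ and the pairs $(J_j,\tau^j)$ are independent. Given $J_j$, the path $\tau^j$ up to time $t$ has law $P_K(\cdot|J_j\tau)$. We prove by induction on the length of the path that $P_K(\tau|0)\to P(\tau|0)$ and
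\begin{align}
&|P_K(\tau|\theta)-P_K(\tau|0)|\le\mathrm{const}\,(|\theta|+K^{-1/2}),\label{ind1}\\
&\sqrt K\,[P_K(\tau|\theta/\sqrt K)-P_K(\tau|0)]\to\theta\cdot\nabla P(\tau|0),\label{ind2}
\end{align}
the last limit being locally uniform. This is trivial at time zero.

We have $K\E J=1$ and $K\E J^2\to\alpha$, and $\sqrt KJ$ has bounded moments. By the induction hypothesis the mean and covariance of $X_K^\tau$ converge to those of $X^\tau$, and its higher cumulants vanish in the limit. Thus $X_K^\tau\to X^\tau$ in law and with all moments. For $T>0$ the function $w$ has bounded derivatives, which completes the step.

For $T=0$ a local limit theorem is needed. The characteristic function of $X_K^\tau$ at $k$ has modulus
\[
\exp\big(-K\,\E[1-\cos(J_1\,k\cdot\tau^1)]\big).
\]
In the expectation keep only the event that $\tau^1=\sign\,k$ and $|J_1|\le c'$. For small $c'$, (\ref{ind1}) bounds the conditional probability of this path from below. Moreover $\Pr(|J|>c')$ is exponentially small in $K$, $J$ is bounded, and $\E\cos Jx\le|\cos(x/K)|^{p-1}$. The modulus is therefore at most $\exp(-c\min(|k|^2,K))$ for $|k|_1\le K$.

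Add to $X_K^\tau$ an independent isotropic Gaussian vector of standard deviation $K^{-2/3}$. The characteristic functions of the new vector and of its coordinates converge in $L^1$, so their densities converge uniformly. A partial derivative of an orthant probability is the integral of the density over a face. These derivatives are bounded, and they converge locally uniformly by Scheff\'e's lemma applied on the hyperplane of the face. Finally, the added vector changes orthant probabilities by $O(K^{-3/5})$, uniformly in $\theta$. This proves the induction step.

On the path $\tau$ the field of the root has the law of $X_K^\tau$ weighted by the product in (\ref{path}). The joint convergence follows.
\qed
\end{proof}

\subsection{Even and odd times}

We realize the effective neuron on a space in which the noise is a linear function of the state. The construction is a version of the tree expansion of \cite{JP24}. We write $\langle f,g\rangle=\E fg$ and $\|f\|^2=\langle f,f\rangle$.

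Let $\cA_0$ be generated by $\sigma(0)$ and the $\zeta(t)$. Define a linear map $W$ on $L^2(\cA_0)$ by sending an orthonormal basis to new independent standard Gaussian variables. Let $\cA_1$ be generated by these and $\cA_0$. Extend $W$ to $L^2(\cA_1)\ominus L^2(\cA_0)$ in the same way, and continue. The result is an isometry $W$ of $L^2(\bigvee_k\cA_k)$ into itself. Its values are jointly Gaussian, centred and independent of $\cA_0$. If $f\perp L^2(\cA_k)$, then $Wf$ is independent of $\cA_{k+1}$. In (\ref{eff2}) we can now take
\begin{equation}
\phi(t)=W\sigma(t).
\end{equation}

Let $\cJ_0$ be trivial, let $\cJ_{k+1}$ be generated by $WL^2(\cJ_k)$, and put $\cJ=\bigvee_k\cJ_k$. This $\sigma$-field plays the role of the couplings. Define
\begin{align}
&u(t)=\E[\sigma(t)|\cJ],\qquad \eta(t)=W\big(\sigma(t)-u(t)\big),\\
&D(t,s)=C(t,s)-\langle u(t),u(s)\rangle .
\end{align}
The process $\eta$ is Gaussian with covariance $D$, and $\eta$, $\cJ$, $\cA_0$ are independent. Put $\chi(t)=\sum_sG(t,s)$.

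\begin{lemma}\label{le:par}
(a) $G\ge0$, and $\sigma(t)$ is a nondecreasing function of $\sigma(0)$, $\phi$ and $\zeta$.

(b) $G(t,s)=0$ for even $t-s$, and $D(t,s)=0$ for odd $t-s$.

(c) $D\ge0$, $D(t,t)>0$ and $C(t,s)\ge m(t)m(s)$.

(d) $W^*\sigma(t)=\sqrt\alpha\sum_sG(t,s)\sigma(s)$. In particular, under retrieval,
\begin{equation}\label{chibar}
\chi(t)\le\bchi\equiv1/(\sqrt\alpha\,m_*).
\end{equation}
\end{lemma}

\begin{proof}
Parts (a)--(c) follow by induction on time. If $G\ge0$ up to row $t$, then $\sigma(t+1)$ is nondecreasing in all inputs, including $\theta$. Hence $G(t+1,\cdot)\ge0$.

If (b) holds up to time $t$, then $\sigma(t+1)$ depends only on the $\theta(s),\phi(s),\zeta(s)$ with $s\equiv t \pmod 2$, and on $\sigma(0)$ if $t+1$ is even. This gives the statement on $G$. The even and odd parts of $\eta$ are independent up to time $t$. Given $\cJ$, the variable $\sigma(t+1)$ is thus independent of the $\sigma(s)$ with $s\equiv t$, $s\le t$. This gives the statement on $D$.

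By Pitt's theorem \cite{Pi82}, nondecreasing functions of a Gaussian vector with non-negative covariances have non-negative covariance. This remains true with further independent arguments. Applied to $\phi$, and to $\eta$ given $\cJ$, it gives the two lower bounds in (c). We have $D(0,0)=1-m_0^2>0$. If $D(t,t)>0$, a large value of $|\eta(t)|$ forces either sign of $\sigma(t+1)$, so $D(t+1,t+1)>0$.

Tilting the measure by $\exp(\varepsilon Wf-\varepsilon^2\|f\|^2/2)$ shifts $\phi(s)$ by $\varepsilon\langle\sigma(s),f\rangle$. Differentiating $\E\sigma(t)$ at $\varepsilon=0$ gives (d). For $f=1$ it reads $\sqrt\alpha\sum_sG(t,s)m(s)=\langle\sigma(t),W1\rangle\le1$, which gives (\ref{chibar}).
\qed
\end{proof}

The parity rule for $G$ is familiar at zero overlap \cite{GDM87,EO92}. The rule for $D$ says that at odd lags $C(t,s)$ is the overlap of the mean firing rates $u(t)$ and $u(s)$. By (d),
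\begin{equation}\label{hsym}
h(t)=m(t)+\sqrt\alpha\,(W+W^*)\sigma(t),\quad\|h(t)\|\le1+2\sqrt\alpha .
\end{equation}

\subsection{Detailed balance}\label{sec:db}

The total entropy production per neuron is finite. This limits the violation of the fluctuation-dissipation relation, an idea due to \cite{CDK97}; see also \cite{LMRRW24}. Let $V_r$ be the span of $1$ and of the $\sigma(s),\phi(s)$ with $s\le r$. Let $\Pi_r$ be the orthogonal projection on $V_r$.

\begin{lemma}\label{le:fdt}
For $T>0$ there is a constant $\Gamma$ such that, for all $r\ge0$,
\begin{equation}\label{slow}
\sum_{t>r}\big\|\Pi_r\big(\sigma(t+1)-\sigma(t-1)\big)\big\|^2\le\Gamma .
\end{equation}
Moreover, as $s\to\infty$ and uniformly in $t>s$,
\begin{equation}\label{fdt}
G(t,s)=\beta\,[C(t,s+1)-C(t,s-1)]+o(1).
\end{equation}
For $T=0$ and under retrieval, $C(t+1,t-1)\to1$.
\end{lemma}

\begin{proof}
Let $T>0$ and work at finite $N$. Let $\cI$ be generated by the disorder and the states up to time $r$. With $S$ the Shannon entropy and $\boldsymbol\sigma(t)$ the state of the network, define for $t\ge r$
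\begin{align}
A_t&=T\sum_i\E\log2\cosh\beta h_i(t)+TS(\boldsymbol\sigma(t)|\cI)\label{At1}\\
&=\sum_i\E\,\sigma_i(t+1)h_i(t)+TS(\boldsymbol\sigma(t),\boldsymbol\sigma(t+1)|\cI).\label{At2}
\end{align}
Use (\ref{At1}) for $A_t$, (\ref{At2}) for $A_{t-1}$, and the symmetry of $J_{ij}$. Then $\beta(A_t-A_{t-1})$ is the mean relative entropy of the law of $\boldsymbol\sigma(t-1)$ given $(\boldsymbol\sigma(t),\cI)$ with respect to $\prod_iw(\cdot|h_i(t))$. By superadditivity and Pinsker's inequality it is at least $\frac12\sum_i\E\,b_i(t)^2$, where
\[
b_i(t)=\E[\sigma_i(t-1)|\boldsymbol\sigma(t),\cI]-F(h_i(t)).
\]
By Proposition \ref{pr:dmft} and (\ref{hsym}), $\limsup_NA_t/N\le1+2\sqrt\alpha+2T\log2$. Also $A_r\ge0$. For every finite range of $t>r$ we therefore have
\begin{equation}\label{bsum}
\limsup_{N\to\infty}\frac1N\sum_t\sum_i\E\,b_i(t)^2\le\Gamma .
\end{equation}

If $Y_i$ is $\cI$-measurable, then
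\[
\E\,Y_i[\sigma_i(t+1)-\sigma_i(t-1)]=-\E\,Y_ib_i(t).
\]
Every element of $V_r$ is a linear combination of $1$, $\sigma(s)$ and $h(s)$, $s\le r$, and so has a counterpart $Y_i$ at finite $N$. Choose a unit vector of $V_r$ for each $t$. Cauchy-Schwarz and (\ref{bsum}) then give (\ref{slow}).

For $t>s>r$ the Markov property gives
\[
\E\,\sigma_i(t)[\sigma_i(s-1)-F(h_i(s))]=\E\,\sigma_i(t)b_i(s).
\]
In the same way, $\sup_{t>s}|\E\,\sigma(t)[\sigma(s-1)-F(h(s))]|$ is square summable in $s$. Differentiating (\ref{path}) gives $G(t,s)=\beta\,\E\,\sigma(t)[\sigma(s+1)-F(h(s))]$, and (\ref{fdt}) follows.

For $T=0$, the symmetry of (\ref{hsym}) gives
\[
\E|h(t)|-\E|h(t-1)|=2\,\E\big[|h(t)|;\,\sigma(t+1)\ne\sigma(t-1)\big].
\]
The right-hand side is non-negative, and it tends to zero because $\E|h(t)|$ is bounded. Write $\phi(s)=m(s)W1+\phi^\perp(s)$ and condition on $\phi^\perp$ and $\sigma(0)$. By Lemma \ref{le:par}(a), $h(t)$ increases with $W1$ at rate at least $\sqrt\alpha\,m_*$. Hence $\Pr(|h(t)|\le x)\le\bchi x$ for all $t$, and the last claim follows.
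\qed
\end{proof}

For $r=0$, the monotonicity of $A_t$, or of $\E|h(t)|$ at $T=0$, yields $\E\,\sigma(t+1)h(t)\ge m_0-2T\log2$. By (\ref{hsym}) the left-hand side is at most $m(t)m(t+1)+\sqrt{8\alpha/\pi}$. This proves that (\ref{retr}) implies retrieval.

\subsection{TAP equations}

Let $T>0$. We first solve (\ref{eff1})--(\ref{eff2}) in a constant field when the fluctuation-dissipation relation holds exactly. Only one parity class is involved, and we index it by the integers $k\le0$.

\begin{lemma}\label{le:bath}
Let $\psi$ be a centred Gaussian sequence with bounded covariance $c$, independent of the thermal variables $\zeta_k$. Suppose that, for each $k$, $c(k,l)$ is nondecreasing in $l\le k$ and tends to zero as $l\to-\infty$. For every $\theta\in\mathbb R$ the equations $x_k=\sign(h_k+T\zeta_k)$, with
\begin{equation}
h_k=\theta+\psi_k+\beta\sum_{l<k}[c(k,l+1)-c(k,l)]\,x_l ,
\end{equation}
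have almost surely at most one solution. It is a function of $(\theta,\psi,\zeta)$ with $\E x_0=F(\theta)$.
\end{lemma}

\begin{proof}
Let $x^{n,\pm}$ solve the equations for $k>n$, with $x_l=\pm1$ for all $l\le n$. The couplings are non-negative. As $n\to-\infty$, therefore, $x^{n,+}$ decreases to a limit $x^+$ and $x^{n,-}$ increases to a limit $x^-$. Every solution lies between $x^-$ and $x^+$.

The two boundary conditions differ by the field $2\beta c(k,n+1)$. By the Cameron-Martin formula, for $k>n$,
\[
\E\,x_k^{n,+}=\E\,x_k^{n,-}M_n,\quad M_n=e^{2\beta\psi_{n+1}-2\beta^2c(n+1,n+1)}.
\]
The $M_n$ are bounded in $L^2$. They converge weakly to $1$, because $c(j,n+1)\to0$ for each $j$. Hence $\E x_k^+=\E x_k^-$, and $x^+=x^-$.

Now draw the boundary value $x_n$ from $w(\cdot|\theta)$. Below, $k$ and $l$ run from $n+1$ to $0$. The field is
\[
h_k=\theta+\psi_k+\beta\sum_{l\le k}c(k,l)x_{l-1}-\beta\sum_{l<k}c(k,l)x_l .
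\]
In the probability of $(x_n,\dots,x_0)$, absorb $\exp(\beta\sum_kx_k\psi_k)$ by a Gaussian shift. The probability becomes
\begin{align*}
&\frac{\exp\big(\beta\theta\sum_{j=n}^0x_j+\beta^2\sum_{l\le k}c(k,l)x_{l-1}x_k\big)}{2\cosh\beta\theta}\\
&\qquad\times e^{\beta^2\sum_kc(k,k)/2}\;\E\prod_k\frac1{2\cosh\beta\hat h_k},
\end{align*}
where
\[
\hat h_k=\theta+\psi_k+\beta\sum_{l\le k}c(k,l)x_{l-1}+\beta\sum_{l\ge k}c(k,l)x_l .
\]
This expression is unchanged when the order of the spins and of the indices of $c$ is reversed. It is thus also the law of a chain that runs backwards and starts by drawing $x_0$ from $w(\cdot|\theta)$. So $\E x_0=F(\theta)$ for every $n$, and we let $n\to-\infty$.
\qed
\end{proof}

The next result needs no assumption of stationarity. Labels $j=0,1$ refer to even and odd times, and $j'=1-j$.

\begin{proposition}\label{pr:tap}
Let $T>0$ and assume retrieval. For every $\varepsilon>0$ there is $M\ge1/\varepsilon$ such that each interval $[t,t+M]$, $t\ge M$, contains two sets, of at least $1/\varepsilon$ even and odd times respectively, with the following property. Let $v_0,v_1$ be the averages of $\sigma(\cdot)$ over these sets. There are linear combinations $r_0,r_1$ of the $\sigma(s)$, with non-negative coefficients of sum at most $\bchi$, such that
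\begin{align}
&\|v_{j'}-F(x_j)\|\le\varepsilon,\quad x_j=\E v_j+\sqrt\alpha\,Wv_j+\alpha r_j,\label{tap1}\\
&\big\|\alpha^{-1/2}W^*v_j-\beta(1-\|v_j\|^2)v_{j'}-r_j\big\|\le\varepsilon .\label{tap2}
\end{align}
\end{proposition}

We call $(v_0,v_1,r_0,r_1)$ an \emph{$\varepsilon$-solution}. Eliminating $r_j$, the long-term memory, gives the TAP equations of the pair $(v_0,v_1)$.

\begin{proof}
Suppose that the claim fails for intervals $[a_n,a_n+n]$ with $a_n\ge n$. Put
\[
e_L(t)=\big\|\Pi_{t-L}\big(\sigma(t+1)-\sigma(t-1)\big)\big\|^2 .
\]
By (\ref{slow}), the sum of $e_L$ over any $L$ consecutive times is at most $\Gamma$. Averaging over $t$ in the upper half of the interval, we find a time $t_n$ there with
\begin{equation}\label{good}
\sum_{|k|\le n/4}\ \sum_{4^i\le n/4}2^{i-|k|}\,e_{4^i}(t_n+k)\le\mathrm{const}.
\end{equation}

We take limits along a free ultrafilter in $n$. The operators $W$ and $W^*$ act termwise on the ultrapower of $L^2$. Sequences bounded in $L^4$ define random variables on the ultraproduct probability space, and their joint laws are the limits of the joint laws. The statement is symmetric in the two parities, so we may take $t_n$ even.

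Let $\sigma_k$, $h_k$, $\zeta_k$ and $g(k,l)$ be the limits of $\sigma(t_n+k)$, $h(t_n+k)$, $\zeta(t_n+k)$ and $G(t_n+k,t_n+l)$. Let $V^L$ be the ultraproduct of the spaces $V_{t_n-L}$, and $V=\bigcap_LV^L$. From (\ref{good}) and (\ref{fdt}),
\begin{align}
&\sigma_{k+1}-\sigma_{k-1}\perp V,\label{perp}\\
&g(k,l)=\beta\langle\sigma_k,\sigma_{l+1}-\sigma_{l-1}\rangle\ge0\quad(l<k).\label{gfdt}
\end{align}

By (\ref{gfdt}), $\langle\sigma_k,\sigma_l\rangle$ converges as $l\to-\infty$ within a parity class $j$. Hence $\sigma_l$ converges weakly to some $v_j\in V$. By (\ref{perp}), $\sigma_k-v_j\perp V$ for $k\equiv j$. In particular $\E\sigma_k=\E v_j$ and $\langle\sigma_k,v_j\rangle=\|v_j\|^2$. Only $l\equiv j'$ contribute to $g(k,\cdot)$, and $\sum_lg(k,l)=\beta(1-\|v_j\|^2)$.

By Lemma \ref{le:par}(d),
\begin{equation}\label{split}
\alpha^{-1/2}W^*\sigma_k=\sum_{l<k}g(k,l)\sigma_l+r_{(k)} ,
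\end{equation}
where $r_{(k)}$ is the norm limit, as $L\to\infty$, of the elements $\big(\sum_{s\le t_n-L}G(t_n+k,s)\sigma(s)\big)_n$. Both $Y=r_{(k+2)}-r_{(k)}$ and $WY$ lie in $V$. Pair (\ref{split}) with $Y$, for $k$ and for $k+2$. By (\ref{perp}) the left-hand sides agree, and so do the sums. Hence $Y=0$, and $r_{(k)}=r_j$ depends only on the parity. The weak limit $k\to-\infty$ of (\ref{split}) is (\ref{tap2}) with $\varepsilon=0$.

For $k\equiv j$ we now have
\[
h_k=x_j+\psi_k+\alpha\sum_{l<k}g(k,l)\sigma_l,\quad\psi_k=\sqrt\alpha\,W(\sigma_k-v_j).
\]
By (\ref{gfdt}) this has the form required in Lemma \ref{le:bath}. We also have $\sigma_{k+1}=\sign(h_k+T\zeta_k)$, since $\zeta_k$ is independent of $h_k$ and has a continuous law.

For every $L$, the pair $(x_j,v_{j'})$ is measurable with respect to the termwise history up to time $t_n-L$. If $f\perp V^L$, then $Wf$ and the later thermal variables are independent of this history and of each other. Since $\sigma_k-v_j\perp V$, it is a norm limit of such $f$ as $L\to\infty$. Thus $(x_j,v_{j'})$, $\psi$ and $\zeta$ are independent. Lemma \ref{le:bath} gives $\E[\sigma_{k+1}|x_j,v_{j'}]=F(x_j)$. Letting $k\to-\infty$ gives $v_{j'}=F(x_j)$.

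By the Banach-Saks theorem, $v_j$ is a norm limit of averages of arbitrarily many $\sigma_k$, $k<0$, $k\equiv j$. Approximating $v_j$ in this way, and $r_j$ by a finite $L$, we obtain an $\varepsilon$-solution in $[a_n,a_n+n]$ for some $n$. This is a contradiction.
\qed
\end{proof}

\section{Stationary and retrieval properties}\label{sec:stat}

We can now state the main results.

\begin{theorem}\label{th:rigid}
Let $\alpha>0$, $T\ge0$ and $0<m_0<1$, and assume retrieval. Suppose that $q_e\le q_o$, as is the case under the non-cycle ansatz. Then $T>0$, $m(t)$ converges to some $m$, and $q_e=q_o=q$, where $(m,q)$ satisfies (\ref{RS}) and (\ref{AT}).
\end{theorem}

\begin{theorem}\label{th:iff}
For every $m_0\in(0,1)$ there are $\alpha_0,T_0>0$ such that the following holds for $0<\alpha\le\alpha_0$ and $0<T\le T_0$. The network retrieves, and (\ref{RS}) has a unique solution with $m\ge7/8$. The non-cycle ansatz holds if and only if this solution satisfies (\ref{AT}).
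\end{theorem}

To leading order in small $\alpha$, the line $\lambda=1$ is $T\simeq\frac43\sqrt{\alpha/2\pi}\,e^{-1/2\alpha}$.

\subsection{States without cycles}

In this subsection we prove Theorem \ref{th:rigid}.

\emph{The limiting state.} Let $v$ and $v'$ be weak limit points of $\sigma(t)$ along even and odd times. Then $\|v\|^2,\|v'\|^2\le q_e$ and $\langle v,v'\rangle\ge q_o$. It follows that $v=v'$ and $q_e=q_o=\|v\|^2\equiv q$. Hence the whole sequence converges weakly to one limit $u$, and $m(t)\to m=\E u>0$. Lemma \ref{le:par}(b), applied along odd lags, gives $\|\E[u|\cJ]\|^2=\|u\|^2$. So $u$ is $\cJ$-measurable.

\emph{Loss of memory.} By Lemma \ref{le:par},
\[
\langle\sigma(t),\eta(s)\rangle=\sqrt\alpha\sum_rG(t,r)D(r,s)\ge\sqrt\alpha\,G(t,s)D(s,s).
\]
The left-hand side tends to $\langle u,\eta(s)\rangle=0$. Thus $G(t,s)\to0$ for every fixed $s$. With (\ref{chibar}) it follows that $W^*\sigma(t)-\sqrt\alpha\,\chi(t)u$ tends weakly to zero. So $\chi(t)$ has a limit $\chi$, and
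\begin{equation}\label{eigen}
W^*u=\sqrt\alpha\,\chi\,u .
\end{equation}

The function $\E[\sigma(t)|W1=z]$ is nondecreasing in $z$. It tends to $\pm1$ as $z\to\pm\infty$, uniformly in $t$, because the retarded term in (\ref{eff2}) is at most $\alpha\bchi$ in modulus. Hence $\langle u,W1\rangle>0$. In particular $\chi>0$ and $u$ is not constant.

Put $u_k=\E[u|\cJ_k]$ and $\delta_k=\|u-u_k\|$. Then $\delta_0>0$ and $\delta_k\downarrow0$. The Gaussian variable $W(u-u_k)$ is independent of $\cJ_{k+1}$, so (\ref{eigen}) gives
\begin{equation}\label{key}
\langle u-u_{k+1},W(u-u_k)\rangle=\sqrt\alpha\,\chi\,\delta_k^2 .
\end{equation}
Therefore $\delta_{k+1}\ge\sqrt\alpha\,\chi\,\delta_k$, and all $\delta_k$ are positive.

\emph{Zero temperature.} By Lemma \ref{le:fdt}, $C(t+2L,t)\to1$ for each $L$. Hence $q=q_e=1$ and $u=\pm1$. Consequently
\[
\E|u-u_{k+1}|=1-\E\,uu_{k+1}=\delta_{k+1}^2\le\delta_k^2 .
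\]
Divide (\ref{key}) by $\delta_k^2$, and split according to whether the standard Gaussian variable $g=W(u-u_k)/\delta_k$ exceeds $L$ in modulus. We obtain
\[
\sqrt\alpha\,\chi\le L\delta_k+\|g\,\mathbf 1_{|g|>L}\| .
\]
Letting $k\to\infty$ and then $L\to\infty$ contradicts $\chi>0$. So $T>0$.

\emph{Positive temperature.} Consider $\varepsilon$-solutions with $\varepsilon\to0$. They satisfy $\|v_j\|^2\le q_e+o(1)$ and $\langle v_j,u\rangle\to q$, so $v_j\to u$ in norm. By (\ref{tap2}) and (\ref{eigen}), $r_j\to\kappa u$, where
\begin{equation}
\kappa=\chi-\beta(1-q).
\end{equation}
We have $\kappa\ge0$ because $\E r_j\ge0$. Equation (\ref{tap1}) becomes
\begin{equation}\label{sommers}
u=F\big(m+\sqrt\alpha\,Wu+\alpha\kappa u\big).
\end{equation}
A solution with $\kappa>0$ would be of the type found by Sommers \cite{S78}. We show that it cannot occur.

Write (\ref{sommers}) as $\sqrt\alpha\,Z=\Lambda(u)$, with $Z=Wu$ and $\Lambda(y)=F^{-1}(y)-\alpha\kappa y-m$. Since $Z$ is a nondegenerate Gaussian variable, $u$ has no atoms. Hence $\Lambda'(u)\ne0$ almost surely. Define
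\[
a=\beta(1-u^2),\qquad b=\frac1{\Lambda'(u)}=\frac a{1-\alpha\kappa a}.
\]
Let $(u',Z')$ be a conditionally independent copy of $(u,Z)$ given $\cJ_{k+1}$, and put
\[
g_k=\frac{Z-Z'}{\sqrt2\,\delta_k},\qquad y_k=\frac{u-u'}{\sqrt2\,\delta_k}.
\]
Then $g_k$ is standard Gaussian and independent of $\cJ_{k+1}$. We have $\E y_k^2\le1$, and $\E y_kg_k=\sqrt\alpha\,\chi$ by (\ref{key}).

Both $u-u_{k+1}$ and $u'-u_{k+1}$ tend to zero in probability. Since $\Lambda(u)-\Lambda(u')=\sqrt\alpha(Z-Z')$, the pair $(g_k,y_k)$ converges in law to $(g,\sqrt\alpha\,bg)$, with $g$ independent of $u$. The products $y_kg_k$ are uniformly integrable. Together with Fatou's lemma this gives
\begin{equation}\label{two}
\alpha\,\E b^2\le1,\qquad\E b=\chi .
\end{equation}

Now $b-a=\alpha\kappa ab$, so $\kappa=\E(b-a)=\alpha\kappa\,\E ab$. If $\kappa>0$, then $\alpha\E ab=1$, while $b^2-ab=\alpha\kappa ab^2>0$. This contradicts (\ref{two}). Hence $\kappa=0$ and $b=a$. Equation (\ref{sommers}) now gives (\ref{RS}), and (\ref{two}) gives (\ref{AT}). This proves Theorem \ref{th:rigid}.

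\subsection{Stable states have no memory}

The converse rests on the following lemma, valid for every $\alpha$ and $T>0$. It is related in spirit to the result of \cite{HS25} that stable algorithms miss strictly stable local optima of spin glasses.

\begin{lemma}\label{le:marg}
Consider a sequence of $\varepsilon$-solutions with $\varepsilon\to0$. If $\alpha\E a(x_j)^2\le\gamma^2$ for $j=0,1$ and some fixed $\gamma<1$, then $\|r_j\|\to0$.
\end{lemma}

\begin{proof}
Let $P_k$ be the conditional expectation given $\cA_k$, and $P_{-1}=0$. Put
\[
\delta_k=\max_j\|v_j-P_kv_j\|,\qquad\rho_k=\max_j\|r_j-P_kr_j\| .
\]
The constants $c$ and the errors $o(1)$ below are uniform in $k\ge-1$. Let $\tilde x_j$ be $x_j$ with $r_j$ replaced by $P_{k+1}r_j$. Given $\cA_{k+1}$, it is Gaussian with variance at most $\alpha\delta_k^2$. Also $\|x_j-\tilde x_j\|\le\alpha\rho_{k+1}$. The Gaussian Poincar\'e inequality and (\ref{tap1}) give
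\begin{equation}\label{rec1}
\delta_{k+1}\le\gamma\delta_k+c\rho_{k+1}+o(1).
\end{equation}

Let $f\perp L^2(\cA_k)$ be a unit vector. Integration by parts gives $\langle F(\tilde x_j),Wf\rangle=\sqrt\alpha\,\E a(\tilde x_j)\langle v_j,f\rangle$. By (\ref{tap1}), $\beta(1-\|v_{j'}\|^2)=\E a(x_j)+o(1)$. Hence (\ref{tap2}) yields
\begin{align*}
\langle r_{j'},f\rangle&=\sqrt\alpha\,\E\big[\bar a\,(r_j-P_{k+1}r_j)\,Wf\big]\\
&\quad+\big[\E a(\tilde x_j)-\E a(x_j)\big]\langle v_j,f\rangle+o(1),
\end{align*}
where $\bar a$ is the slope of $F$ between $x_j$ and $\tilde x_j$. The second term is at most $c\rho_{k+1}\delta_k$.

The variables $\bar a$ and $a(x_j)$ are bounded. They differ from $a(P_{k+1}x_j)$ by at most $c(\delta_k+\rho_k)$ in $L^2$, hence by at most $c(\delta_k+\rho_k)^{1/2}$ in $L^4$. Since $a(P_{k+1}x_j)$ is independent of $Wf$, Cauchy-Schwarz gives
\begin{equation}\label{rec2}
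\rho_k\le\big[\gamma+c(\delta_k+\rho_k)^{1/2}\big]\rho_{k+1}+o(1).
\end{equation}

Fix $d>0$ with $\gamma+c\sqrt d<1$, and an integer $I$ with $\gamma^I<d/2$. Let $k$ be the first index with $\delta_k+\rho_k\le d$. As $\rho_{k+1}\le\rho_k$, (\ref{rec2}) gives $\rho_k=o(1)$. Iterating (\ref{rec2}) downwards gives $\rho_{k-i}=o(1)$ for each fixed $i\le k+1$. If $k\ge I$, then (\ref{rec1}) gives $\delta_{k-1}+\rho_{k-1}\le\gamma^I+o(1)$, against the choice of $k$. Hence $k<I$ eventually, and $\rho_{-1}=o(1)$.
\qed
\end{proof}

\subsection{Small loading}

In this subsection we prove Theorem \ref{th:iff}. The parameters $\alpha$ and $T$ are small, and constants may depend on $m_0$.

\emph{Preliminary bounds.} Put $m_1=\min(m_0,7/8)$. If $m(s)\ge m_1$ for $s\le t$, Lemma \ref{le:par}(d) bounds the retarded term in (\ref{eff2}) by $\sqrt\alpha/m_1$. It follows that $m(t+1)\ge7/8$. So the network retrieves, with $m_*\ge m_1$ and $m(t)\ge7/8$ for $t\ge1$.

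Let $\mathcal R=[7/8,1]\times[3/4,1]$. For $(m,q)\in\mathcal R$ let $X$ be as in (\ref{RS}), with density $p$. For $|y|\le\alpha\bchi$,
\begin{align}
\E\big[a(X+y)(1+|X-m|)\big]&\le\omega,\label{omega}\\
\omega&\equiv e^{-1/20\alpha}+2a(1/2).\nonumber
\end{align}
To see this, split the expectation at $X+y=1/2$, and use $\int a=2$ and $(3/8)^2/2>1/20$. The right-hand sides of (\ref{RS}) therefore define an $O(\omega)$-Lipschitz map of $\mathcal R$ into itself. It has a unique fixed point $(m,q)$, and every solution with $m\ge7/8$ lies in $\mathcal R$. The ``only if'' part now follows from Theorem \ref{th:rigid}. From here on we assume $\lambda\le1$.

Take any sequence of $\varepsilon$-solutions with $\varepsilon\to0$; the symbol $o(1)$ refers to this limit at fixed $\alpha$ and $T$. Put $\hat m_j=\E v_j$ and $\hat q_j=\|v_j\|^2$, so that $(\hat m_j,\hat q_j)\in\mathcal R$. Let $X_j=\hat m_j+\sqrt\alpha\,Wv_j$, with density $p_j$. Let $\kappa_j$ be the sum of the coefficients of $r_j$, and $\kappa=\max_j\kappa_j$. Then $|r_j|\le\kappa_j\le\bchi$ and $\E r_j\ge m_1\kappa_j$. Also
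\begin{equation}\label{shift}
|F(x_j)-F(X_j)|\le\int_{|y|\le\alpha\kappa_j}a(X_j+y)\,dy .
\end{equation}
With (\ref{tap1}), (\ref{omega}) and the contraction property, this gives
\begin{equation}\label{close}
|\hat m_j-m|+|\hat q_j-q|\le O(\omega\kappa)+o(1).
\end{equation}

We claim that $\kappa\to0$. If not, pass to a subsequence on which $\kappa$ is bounded below. We shall prove that
\begin{equation}\label{goal}
\limsup\alpha\,\E a(x_j)^2<1,\qquad j=0,1 .
\end{equation}
Lemma \ref{le:marg} then gives $r_j\to0$, which contradicts $\E r_j\ge m_1\kappa_j$.

If $T\ge\alpha^2$, then (\ref{goal}) is immediate from
\[
\E a(x_j)^2\le\beta^2\Pr(x_j\le1/2)+a(1/2)^2
\]
and $\Pr(x_j\le1/2)\le e^{-1/20\alpha}$. So let $T<\alpha^2$, in which case $\omega\le2e^{-1/20\alpha}$. We write $B$ for positive quantities bounded by $\exp(\mathrm{const}/\sqrt\alpha)$, which may change from line to line. In particular $B\omega\to0$ as $\alpha\to0$.

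\emph{Comparison with the Gaussian field.} For parameters in $\mathcal R$ we have $p(y)\le p(0)e^{2|y|/\alpha}$, while $a(y)\le4\beta e^{-2\beta|y|}$ and $\beta>\alpha^{-2}$. Hence $\int a^2p$ is comparable to $\beta p(0)$. Moreover $e^{|y|/\alpha}$ has bounded mean under the probability density proportional to $a^2p$. The gradient of $\log\int a^2p$ on $\mathcal R$ is thus $O(1/\alpha)$. From (\ref{close}) and $\lambda\le1$ we get
\[
\alpha\int a^2p_j\le e^{O(\omega\kappa/\alpha)}+o(1),\qquad\alpha\beta p_j(0)=O(1).
\]
Define
\[
p_j^+(y)=\max_{|y'-y|\le\alpha\kappa_j}p_j(y')\le p_j(y)\,e^{2\kappa_j(1+|y|)} .
\]
Since $\kappa\le\bchi=O(\alpha^{-1/2})$, the same bounds give
\begin{equation}\label{upper}
\alpha\int a^2p_j^+\le1+B\kappa+o(1).
\end{equation}
As $|a'|\le2\beta a$, they also show that $d_j=\E a(X_j)-\E a(x_j)$ satisfies
\begin{equation}\label{dup}
|d_j|\le2\alpha\kappa_j\int|a'|\,p_j^+\le B\kappa_j .
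\end{equation}

\emph{Memory depletes the small fields.} Pair (\ref{tap2}), for the label $j'$, with the constant $1$:
\[
\alpha^{-1/2}\langle F(x_j),W1\rangle=\hat m_j\,\E a(x_j)+\E r_{j'}+o(1).
\]
With $X_j$ in place of $x_j$, the left-hand side would be exactly $\hat m_j\E a(X_j)$. The replacement costs $O(\omega\kappa_j)$, by (\ref{omega}), (\ref{shift}) and the bound $\E[\,|W1|\,|X_j]\le1+2|X_j-\hat m_j|/\sqrt\alpha$. Thus
\[
\hat m_jd_j\ge m_1\kappa_{j'}-O(\omega\kappa_j)-o(1).
\]
Together with (\ref{dup}) this gives $\kappa_{j'}\le B\kappa_j+o(1)$, and then
\begin{equation}\label{dlow}
d_j\ge\kappa/B-o(1),\qquad j=0,1 .
\end{equation}

Condition on $\cA_0$ and on the Gaussian variables orthogonal to $Wv_j$. By Lemma \ref{le:par}(c), $\langle\phi(s),Wv_j\rangle\ge0$. So $r_j$ is a nondecreasing function of $X_j$. The map $X_j\mapsto x_j$ therefore expands distances, and it moves no point by more than $\alpha\kappa_j$. It follows that
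\[
\mu_j(dy)=p_j^+(y)\,dy-\Pr(x_j\in dy)
\]
is a non-negative measure. Its total mass is $2\alpha\kappa_j\max p_j\le\kappa$, and
\[
\mu_j\big((-\infty,1/2]\big)\le\Pr\big(|X_j-1/2|\le\alpha\kappa_j\big)\le\omega\kappa .
\]
We have $\int a\,d\mu_j\ge d_j$, and the half-line $y>1/2$ contributes at most $\omega\kappa$ to this integral. By (\ref{dlow}) and Cauchy-Schwarz on the other half-line,
\[
\alpha\int a^2\,d\mu_j\ge\frac\kappa{B\omega}-o(1).
\]
Subtracting this from (\ref{upper}) gives $\alpha\E a(x_j)^2\le1-\kappa+o(1)$, provided $\alpha_0$ is small enough. This proves (\ref{goal}), and hence $\kappa\to0$.

\emph{Convergence.} By (\ref{close}), $(\hat m_j,\hat q_j)\to(m,q)$. Let $X$ and $\tilde X$ be jointly Gaussian, each with mean $m$ and variance $\alpha q$, and with correlation $\varrho<1$. Let $f_n$ be the coefficients of $F(X)$ in normalized Hermite polynomials. As $F$ is not affine,
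\begin{align*}
\|F(X)-F(\tilde X)\|^2&=2\sum_nf_n^2(1-\varrho^n)\\
&<2(1-\varrho)\sum_nnf_n^2=\frac\lambda\alpha\|X-\tilde X\|^2 .
\end{align*}
Apply this and (\ref{tap1}) to two sequences of $\varepsilon$-solutions. Since $\lambda\le1$, the only possible limit point of $\max_j\|v_j-\tilde v_j\|$ is zero. The same argument applies with the labels of one sequence exchanged. There is thus a single $u$, with $\|u\|^2=q$, to which $v_0$ and $v_1$ converge for every such sequence.

Fix $\varepsilon$ and the corresponding $M$. Let $v^-$ and $v^+$ be the averages with the parity of $s$ that Proposition \ref{pr:tap} provides in $[s-M,s]$ and $[s,s+M]$. By (\ref{fdt}) and $G\ge0$, as $s\to\infty$ and uniformly in $t>s+M$,
\[
\langle\sigma(t),v^-\rangle-o(1)\le C(t,s)\le\langle\sigma(t),v^+\rangle+o(1).
\]
Since $\varepsilon$ is arbitrary, $C(t,s)-\langle\sigma(t),u\rangle\to0$ as $s,t-s\to\infty$. Averaging this over $t$ in the sets of Proposition \ref{pr:tap} gives $\langle u,\sigma(s)\rangle\to q$. Hence $C(t,s)\to q$, and Theorem \ref{th:iff} is proved.

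\subsection{Two-cycles}

Finally we draw the consequences for the cycles.

\begin{corollary}
Assume retrieval.

(a) If $T=0$, or if no solution of (\ref{RS}) with $m>0$ satisfies (\ref{AT}), then $q_e>q_o$. For each $\alpha$ this covers all sufficiently low temperatures. If $C(t,s)$ converges along even lags and along odd lags, the two limits differ.

(b) At $T=0$ we have $C(t+1,t-1)\to1$ and $\sum_t\Delta(t)=\infty$. If $C(t,s)$ converges along odd lags, then $\Delta(t)\to2(1-q_o)>0$.

(c) At $T=0$ and fixed $m_0$, as $\alpha\to0$,
\begin{equation}
\limsup_{t\to\infty}\Delta(t)\le e^{-(1-o(1))/\alpha}.
\end{equation}
\end{corollary}

\begin{proof}
(a) The inequality is Theorem \ref{th:rigid}. Equations (\ref{RS}) and (\ref{AT}) imply $1-q\le T/\sqrt\alpha$. For small $T$ the density of $X$ is then bounded below on $[-1,1]$. This gives $\lambda\ge c\beta$, which contradicts (\ref{AT}).

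(b) The first claim is in Lemma \ref{le:fdt}. If $\sum_t\Delta(t)$ were finite, $\sigma(t)$ would converge in $L^1$, giving $q_o=1$ against (a). For each $L$ we have $C(t,t-1)-C(t,t-1-2L)\to0$, which gives the last claim.

(c) Write $\nu$ for quantities bounded by $e^{-(1-o(1))/2\alpha}$, uniformly in $t\ge2$. The retarded term in (\ref{eff2}) is $O(\sqrt\alpha)$. Hence $m(t)=1-o(1)$ for $t\ge1$, and $1-m(t)\le\nu$ for $t\ge2$. Then
\[
\sqrt\alpha\,m_*\chi(t)\le\langle\sigma(t)-1,W1\rangle\le\nu .
\]
The Gaussian variables $Y=\phi(t+1)-\phi(t)$ and $Y'=(\phi(t+1)+\phi(t))/2$ are independent. Their variances are $\Delta(t+1)\le\nu$ and at most $1$. If $\sigma(t+1)\ne\sigma(t+2)$, then $|1+\sqrt\alpha\,Y'|\le\sqrt\alpha\,|Y|+\nu$. Near zero the density of $1+\sqrt\alpha\,Y'$ is at most $\nu$. It follows that $\Delta(t+2)\le\nu\sqrt{\Delta(t+1)}+\nu^2$, and (c) follows by iteration.
\qed
\end{proof}

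Part (c) shows why such cycles are easily missed in simulations. At small loading they involve an exponentially small fraction of the neurons, smaller even than the fraction $e^{-1/2\alpha}$ that sets the scale of the retrieval errors.

\section{Concluding remarks}\label{sec:concl}

We have examined the non-cycle ansatz for the extremely and symmetrically diluted Hopfield network with synchronous updating, no self-coupling and a noisy initial state. Under retrieval, a stationary state without cycles is necessarily replica symmetric and AT stable, and there is none at zero temperature. For small loading and low temperature, the AT line is exactly the boundary of the region in which the ansatz holds.

Several questions remain open. Below the AT line we have not proved that the correlation at odd lags converges. The positive limit of $\Delta(t)$ at zero temperature is conditional on this, the alternative being a drift that never stops. Sufficiency of the AT inequality is proved only for small $\alpha$ and $T$. All results take $N\to\infty$ before $t\to\infty$, so they do not describe the final attractor of a finite network. Finally, the parity rule of Lemma \ref{le:par} fails at finite dilution, and the positivity of the response is not available for the Blume-Emery-Griffiths neuron. The conjecture of \cite{BB05} for the fully connected three-state network is therefore not decided here.

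\begin{thebibliography}{99}
\bibitem{L74} W.A. Little, Math. Biosci. {\bf 19}, 101 (1974).
\bibitem{GO80} E. Goles and J. Olivos, Discrete Math. {\bf 30}, 187 (1980).
\bibitem{P84} P. Peretto, Biol. Cybern. {\bf 50}, 51 (1984).
\bibitem{FK88} J.F. Fontanari and R. K\"oberle, J. Phys. France {\bf 49}, 13 (1988).
\bibitem{BB05} D. Boll\'e and J. Busquets Blanco, arXiv:cond-mat/0505326.
\bibitem{WS91} T.L.H. Watkin and D. Sherrington, Europhys. Lett. {\bf 14}, 791 (1991).
\bibitem{GDM87} E. Gardner, B. Derrida and P. Mottishaw, J. Physique {\bf 48}, 741 (1987).
\bibitem{EO92} H. Eissfeller and M. Opper, Phys. Rev. Lett. {\bf 68}, 2094 (1992).
\bibitem{BJS99} D. Boll\'e, G. Jongen and G.M. Shim, arXiv:cond-mat/9810386.
\bibitem{C00} A.C.C. Coolen, arXiv:cond-mat/0006011.
\bibitem{DGPZ25} Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborov\'a, arXiv:2506.09877.
\bibitem{AT78} J.R.L. de Almeida and D.J. Thouless, J. Phys. A {\bf 11}, 983 (1978).
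\bibitem{SZ82} H. Sompolinsky and A. Zippelius, Phys. Rev. B {\bf 25}, 6860 (1982).
\bibitem{K26} Y. Kabashima, arXiv:2610.05557; arXiv:2610.24942.
\bibitem{CK94} L.F. Cugliandolo and J. Kurchan, J. Phys. A {\bf 27}, 5749 (1994).
\bibitem{Lo26} P. Lopatto, arXiv:2604.11921.
\bibitem{B14} E. Bolthausen, Commun. Math. Phys. {\bf 325}, 333 (2014).
\bibitem{BER26} A.S. Bandeira, A. El Alaoui and A. R\"odder, arXiv:2607.06813.
\bibitem{TAP77} D.J. Thouless, P.W. Anderson and R.G. Palmer, Phil. Mag. {\bf 35}, 593 (1977).
\bibitem{KM11} Y. Kanoria and A. Montanari, Ann. Appl. Probab. {\bf 21}, 1694 (2011).
\bibitem{JP24} C. Jones and L. Pesenti, arXiv:2404.07881.
\bibitem{Pi82} L.D. Pitt, Ann. Probab. {\bf 10}, 496 (1982).
\bibitem{CDK97} L.F. Cugliandolo, D.S. Dean and J. Kurchan, Phys. Rev. Lett. {\bf 79}, 2168 (1997).
\bibitem{LMRRW24} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D.X. Wu, arXiv:2405.20849.
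\bibitem{S78} H.-J. Sommers, Z. Phys. B {\bf 31}, 301 (1978).
\bibitem{HS25} B. Huang and M. Sellke, arXiv:2501.06427.
\end{thebibliography}

\end{document}
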